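# Learning with Matrix Factorization and Stochastic Gradient Descent under Arbitrary Sampling Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed weighted trace-norm makes it possible to complete an $n\times n$ matrix from $s=\tilde O(n)$ entries drawn from any distribution. This guarantee concerns a global minimizer, whereas in practice one runs local search on a non-convex factorization $UV^T$. We prove that local search attains the same guarantee, with no assumption on the distribution or on the target matrix. For smooth convex losses every local minimum attains it, at a width that does not depend on the dimensions, and we determine this width up to constants. Our main result covers all convex Lipschitz losses. Stochastic gradient descent on a wide factorization attains the guarantee after $O(\sqrt{s/n})$ passes, without spectral initialization, projections or added noise, provided that different latent features get different step sizes. It learns from $\tilde O(n)$ entries even with no regularization.

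## 1 Introduction

Weighting the trace-norm by the row and column marginals is a standard remedy for non-uniform sampling in collaborative filtering [2]. Foygel, Salakhutdinov, Shamir and Srebro [1] showed that, once the marginals are smoothed, it works for every sampling distribution. Given $s$ entries, empirical risk minimization over the weighted trace-norm ball of radius $\sqrt r$ has excess error $O(\sqrt{rn\log(n)/s})$.

That estimator is not the one used in practice. Recommender systems [3], and the experiments of [1] themselves, write $X=UV^T$, penalize the factors, and run stochastic gradient descent (SGD). This problem is not convex, and the theory of [1] does not apply to its output.

Non-convex matrix completion has since been studied extensively, but under the kind of assumptions that [1] set out to remove. The absence of spurious local minima [4], the convergence of SGD from a warm start [5], and the convergence of gradient descent from a small initialization [6] were proved for uniform sampling and an incoherent low-rank target. Non-uniform sampling can create bad local minima, and the repair in [7] requires a lower bound on the probability of every entry.

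General results on factorized problems do not close the gap. They need a width that grows with the problem size [8], or concern linear objectives [9]. They also give no running time for gradient descent, which can take exponentially long to pass a sequence of saddle points [10]. The conjecture that gradient descent on a wide factorization minimizes the trace-norm [11] turned out to be false [12].

In this paper we give guarantees for the factorized method in the agnostic, distribution-free setting of [1]. For smooth losses, we show that every local minimum generalizes at the rate of [1]. To compete with bounded rank-$r$ matrices up to error $\delta$, the width needed is $\Theta(r/\delta)$. For non-smooth losses, bad local minima persist at every width below $n$. We then analyze SGD itself on a wide factorization, with the step sizes spread across the latent features. We show that it converges globally, at a polynomial rate, and again generalizes at the rate of [1]. We are not aware of an earlier guarantee with nearly linear sample size for a factorized gradient method under arbitrary sampling.

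Our analysis of local minima adapts the averaging argument of Mei, Misiakiewicz, Montanari and Oliveira [9]. The closest work to our analysis of SGD concerns online PCA, where Oja's single-vector algorithm can have linear regret with a fixed step size [13] but has nearly optimal regret with a random one [14]. There the gains are linear and fixed in advance, whereas our gradients depend on the iterates. Comparing a product of matrices with their sum by making the step size complex is an idea we take from the multivariate Golden–Thompson inequality [15]. For us it is only a proof device, and all step sizes in the algorithm are real and positive.

**Setup and Notation.** Let $Y$ be an arbitrary $n\times m$ matrix, with $n\ge m$ and $n\geq 2$. A sample $S$ of $s\ge 2$ entries is drawn i.i.d. from an arbitrary distribution $p$ on $[n]\times[m]$, and $\hat p$ is its empirical distribution. For a distribution $q$ on entries, let
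$$L_q(X)=\sum_{ij}q(i,j)\,\ell(X_{ij},Y_{ij}).$$
Thus $L_p$ is the expected loss and $L_{\hat p}$ is the training loss.

Throughout, $\ell(\cdot,y)$ is convex, has a minimizer in $[-1,1]$, and is $1$-Lipschitz on $[-1,1]$. Examples are $|x-y|$ and $(x-y)^2/4$ with $|y|\le1$. Predictions are clipped to $[-1,1]$, which we write as $[X]$. Clipping never increases the loss. By convexity, every subgradient $g$ of $\ell(\cdot,y)$ at $x$ satisfies
$$-gx\le \ell(0,y)-\ell(x,y)\le 1. \tag{1}$$

The smoothed marginals of $q$ are $\tilde q^r(i)=\frac12(q^r(i)+\frac1n)$ and $\tilde q^c(j)=\frac12(q^c(j)+\frac1m)$. For factors $U,V$ with rows $u_i,v_j$, let
$$\Omega_q(U,V)=\frac12\sum_i\tilde q^r(i)\|u_i\|^2+\frac12\sum_j\tilde q^c(j)\|v_j\|^2 .$$
The smoothed weighted trace-norm of [1] is
$$\|X\|_q=\big\|\mathrm{diag}(\tilde q^r)^{1/2}\,X\,\mathrm{diag}(\tilde q^c)^{1/2}\big\|_{\mathrm{tr}}=\min_{UV^T=X}\Omega_q(U,V).$$
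Since $\Omega_q$ is affine in $q$, we have $\mathbf E\|X\|_{\hat p}\le\|X\|_p$.

For $r\ge1$ we compare against two classes. The first is the class $\mathcal W_r=\{X:\|X\|_p\le\sqrt r\}$ of [1]. The second is the max-norm ball $\mathcal M_r\subseteq\mathcal W_r$, which consists of the products $AB^T$ in which all rows of $A$ and $B$ have squared norm at most $\sqrt r$. It contains every rank-$r$ matrix with entries in $[-1,1]$ [16].

The factorized objective of width $k$ is
$$F(U,V)=L_{\hat p}(UV^T)+\lambda\,\Omega_{\hat p}(U,V),\qquad U\in\mathbb R^{n\times k},\ V\in\mathbb R^{m\times k}.$$
We call the $k$ columns *features*. Finally, we set
$$\varepsilon=24\sqrt{\frac{n\log s}{s}}$$
and assume $\varepsilon\le\frac12$. All implicit constants are absolute.

## 2 Learning with a Narrow Factorization

In this section we ask when every local minimum of $F$ predicts well. The statistical ingredient is a penalized form of the Rademacher bound of [1], proved in Appendix A.1.

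**Lemma 1.** *For any distribution $p$ and any estimator $\hat X$, possibly randomized,*
$$\mathbf E\,L_p([\hat X])\le \mathbf E\big[L_{\hat p}(\hat X)+\varepsilon\|\hat X\|_{\hat p}\big]+\varepsilon .$$

### 2.1 Guarantees for smooth loss

We call $(U,V)$ *nearly stationary* if, for every direction $(\dot U,\dot V)$, the function $f(t)=F(U+t\dot U,V+t\dot V)$ satisfies
$$|f'(0)|\le\lambda\sqrt{\Omega_{\hat p}(\dot U,\dot V)/n},\qquad f''(0)\ge-\lambda\,\Omega_{\hat p}(\dot U,\dot V).$$
Every local minimum is nearly stationary.

**Theorem 1.** *Let $\ell(\cdot,y)$ be twice continuously differentiable with $\ell''\le\beta$. Fix any matrix $Y$, any distribution $p$, and $\lambda\in[2\varepsilon,1]$. Let $\hat X=UV^T$, where $(U,V)$ is any nearly stationary point of $F$.*

*(a) If $k\ge 20\beta/\lambda^2$, then $\ \mathbf E\,L_p([\hat X])\le\inf_{X\in\mathcal W_r}L_p(X)+4\lambda\sqrt r$.*

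*(b) If $k\ge 16\beta\sqrt r/\lambda$, then $\ \mathbf E\,L_p([\hat X])\le\inf_{X\in\mathcal M_r}L_p(X)+4\lambda\sqrt r$.*

*Proof.* Write $\Omega=\Omega_{\hat p}$ and $G=\nabla L_{\hat p}(\hat X)$. The first-order condition in the direction $(U,V)$ gives
$$\langle G,\hat X\rangle+\lambda\Omega(U,V)\le\tfrac\lambda2\sqrt{\Omega(U,V)}\le\tfrac\lambda4\big(\Omega(U,V)+1\big). \tag{2}$$

Next we rescale a single row $u_i$. Its smoothed weight $w$ satisfies $w\ge\frac1{2n}$ and $\hat p^r(i)\le2w$. The first-order condition and (1) give
$$\lambda w\|u_i\|^2\le-\sum_jG_{ij}\hat X_{ij}+\lambda\sqrt{\tfrac{w}{2n}}\,\|u_i\|\le 2w+\lambda w\|u_i\| .$$
Since $\|u_i\|\le\frac12(\|u_i\|^2+1)$, and the same argument applies to $v_j$,
$$\|u_i\|^2\le5/\lambda\quad\text{and}\quad\|v_j\|^2\le5/\lambda\qquad\text{for all }i,j. \tag{3}$$
This uniform bound is the benefit of weighting by the empirical marginals.

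Now fix a comparator $X^*=AB^T$ of any width with $\Omega_p(A,B)\le\sqrt r$. In case (b), take the factorization from the definition of $\mathcal M_r$. Let $x,y$ be corresponding columns of $A,B$, and let $e\in\mathbb R^k$ be a unit vector. In the direction $(xe^T,ye^T)$,
$$\tfrac12f''(0)\le\langle G,xy^T\rangle+\lambda\Omega(x,y)+\beta\sum_{ij}\hat p(i,j)\big(x_i^2\langle v_j,e\rangle^2+y_j^2\langle u_i,e\rangle^2\big).$$
The left side is at least $-\frac\lambda2\Omega(x,y)$. We average over $e$ in an orthonormal basis and sum over the columns. Writing $a_i,b_j$ for the rows of $A,B$, we get
$$-\langle G,X^*\rangle\le\tfrac32\lambda\Omega(A,B)+\Gamma,\qquad \Gamma=\frac\beta k\sum_{ij}\hat p(i,j)\big(\|a_i\|^2\|v_j\|^2+\|b_j\|^2\|u_i\|^2\big). \tag{4}$$
In case (a), (3) gives $\Gamma\le\frac{20\beta}{k\lambda}\Omega(A,B)\le\lambda\Omega(A,B)$. In case (b), $\Gamma\le\frac{4\beta\sqrt r}{k}\Omega(U,V)\le\frac\lambda4\Omega(U,V)$.

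By convexity, $L_{\hat p}(\hat X)\le L_{\hat p}(X^*)+\langle G,\hat X-X^*\rangle$. Combining this with (2) and (4), in both cases
$$L_{\hat p}(\hat X)+\tfrac\lambda2\|\hat X\|_{\hat p}\le L_{\hat p}(X^*)+\tfrac52\lambda\Omega(A,B)+\tfrac\lambda4 .$$
We take expectations, use $\mathbf E\,\Omega(A,B)=\Omega_p(A,B)\le\sqrt r$, and apply Lemma 1 with $\varepsilon\le\lambda/2$. ∎

Taking $\lambda=2\varepsilon$ gives the rate of [1]. For a target excess error $\delta$, a sample of size $\tilde O(rn/\delta^2)$ suffices, with width $O(\beta r/\delta^2)$ in case (a) and $O(\beta r/\delta)$ in case (b).

For the squared loss, $F$ is a coercive quartic polynomial. Ordinary gradient descent with a small enough step, started from a compactly supported density, therefore converges almost surely to a point covered by Theorem 1 [17, 18]. Cubic regularization finds such a point in polynomial time [19].

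### 2.2 Problems with narrow factorizations

The next examples show that both widths in Theorem 1 are optimal up to constants, and that smoothness cannot be dropped. In Examples 2 and 3 we take $\hat p=p$, so the failure is not due to estimation error.

**Example 1.** Let $\ell=(x-y)^2/4$, let $k\ge r$, and let $d=Ck$ for a large constant $C$. The $d\times d$ matrices of rank at most $k$ have at most $(8ed/k)^{2dk}$ sign patterns [20]. A fixed pattern agrees with a random sign matrix on three quarters of the entries with probability at most $e^{-d^2/8}$. By a union bound, some sign matrix $H$ disagrees in sign with every matrix of rank at most $k$ on at least a quarter of the entries.

Let $\theta=\sqrt{r/d}$ and $n=m\ge2d/\theta$. Let $Y$ equal $H$ on one $d\times d$ block and zero elsewhere. Let $p$ spread mass $\theta$ uniformly on the block, and put the remaining mass on an entry outside its rows and columns. Then $\|Y\|_p\le(\theta/d)\,d^{3/2}=\sqrt r$ and $L_p(Y)=0$. However, every $X$ of rank at most $k$ has $L_p([X])\ge\theta/16$, which is of order $\sqrt{r/k}$.

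So in the worst case over $\mathcal W_r$, the width at which all local minima are good is within a constant of the width at which a good solution exists at all.

**Example 2.** Keep the same loss. Let $H$ be an $r\times r$ Hadamard matrix, let $k=\kappa r$ for an integer $\kappa\geq 1$, and let $\lambda\sqrt r\le\frac1{12}$. Divide $n=m=(\kappa+1)r$ rows and columns into blocks $0,\dots,\kappa$ of size $r$. Give block $(0,0)$ mass $\mu=\frac1{16\kappa}$. For each $a\ge1$, give the blocks $(a,a)$, $(0,a)$ and $(a,0)$ mass $\gamma=\frac{1-\mu}{3\kappa}\ge4\mu$ each. Mass is uniform within blocks.

Let $Y$ be zero on the blocks $(0,a)$ and $(a,0)$ for $a\geq1$, and equal to $H$ on all other blocks. Then $Y\in\mathcal M_r$, and $Y$ has rank $2r$.

Let $U_a,V_a$ be the factors of block $a\ge1$, whose rows have smoothed weight $w\le3\gamma/r$. The terms
$$\frac{\gamma}{4r^2}\|U_aV_a^T-H\|_F^2+\frac{\lambda w}2\big(\|U_a\|_F^2+\|V_a\|_F^2\big)$$
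are globally minimized by a balanced factorization of $\theta H$, where $\theta=1-2\lambda wr^{3/2}/\gamma\ge\frac12$. Place these $\kappa$ factorizations on disjoint sets of features, and set $U_0=V_0=0$. Then $\sum_{a\ge1}U_a^TU_a=\sum_{a\ge1}V_a^TV_a=\theta\sqrt r\,I_k$.

Near this point, the blocks $(0,a)$ and $(a,0)$ together add at least $\frac{\gamma\sqrt r}{16r^2}(\|U_0\|_F^2+\|V_0\|_F^2)$ to $F$. Block $(0,0)$ subtracts at most $\frac{\mu\sqrt r}{4r^2}(\|U_0\|_F^2+\|V_0\|_F^2)$. The point is therefore a local minimum, and its excess error is at least $\mu/4=r/(64k)$.

**Example 3.** Let $\ell=|x-y|$, $\lambda\le\frac16$, and $n=m>k$. On the first $k+1$ rows and columns, use the construction of Example 2 with $r=1$, $H=(1)$, $\mu=0.7$ and $\gamma=\frac1{10k}$. Set $u_a=v_a=e_a$ for $1\le a\le k$, and set all other rows to zero.

Here $w\le6\gamma$, so $\lambda w\le\gamma$, and this choice globally minimizes each term $\gamma|\langle u_a,v_a\rangle-1|+\frac{\lambda w}2(\|u_a\|^2+\|v_a\|^2)$. Nearby, the entries $(0,a)$ and $(a,0)$ cost at least a positive multiple of $\|u_0\|+\|v_0\|$, while entry $(0,0)$ gains at most $\|u_0\|\|v_0\|$. This is a local minimum with excess error $0.7$, although the target has rank two.

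The table summarizes the worst-case excess error that is due to the width.

| | comparison with $\mathcal W_r$ | comparison with $\mathcal M_r$ |
|---|---|---|
| smooth loss, $k\ge r$ | $\sqrt{r/k}$ | $r/k$ |
| Lipschitz loss, $k<n=m$ | $1$ | $1$ |

## 3 Spreading the step sizes

Section 2 gives no running time for gradient descent, and no guarantee for non-smooth losses. In view of Example 3, we now allow a wide factorization and analyze SGD directly.

An SGD step multiplies every feature by the same matrix $I-\eta M_t$, where $M_t$ encodes the current gradient. If some comparator is much better than the iterates, then $-\sum_tM_t$ has a large eigenvalue. If the $M_t$ commuted, the product of the steps would then be exponentially large, which is impossible because the factors stay bounded. But the $M_t$ do not commute, and their product can stay small while their sum is large. Convex methods avoid this problem by exponentiating the sum [21].

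Our observation is that the product cannot stay small for a whole range of step sizes at once. We therefore give different features different step sizes.

### 3.1 The algorithm

The inputs are a distribution $q$ on entries, a weight decay $\lambda\in[0,1]$, a base step size $\eta\le\frac1{10n}$, and a number of steps $T$ with $\tau=\eta T\ge1$. The features are divided into $J=\lceil20\tau\rceil$ groups. Group $h$ uses the constant step size
$$\eta_h=c_h\eta,\qquad c_h=\sin^2\frac{(2h-1)\pi}{4J}.$$
The $c_h$ are the Chebyshev nodes of $[0,1]$.

**Initialization.** Each group has at least $N=n+m$ features. We require that, within each group, the stacked matrix $\binom UV$ has all $N$ singular values in $[\alpha/3,\alpha]$, where $\alpha=J^{-2}$. For instance, one may take $\alpha$ times an orthogonal $N\times N$ matrix. Taking $16N$ features with i.i.d. centered Gaussian entries of variance $\alpha^2/(36N)$ also works, except with probability $2e^{-N/2}$ per group.

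**Step $t$.** Let $X_t=UV^T$. Draw $(i,j)\sim q$, and let $g$ be a subgradient of $\ell(\cdot,Y_{ij})$ at $(X_t)_{ij}$, chosen by a fixed rule. For every group $h$ and every feature $(u,v)\in\mathbb R^n\times\mathbb R^m$ in it, update simultaneously
$$u\leftarrow(1-\eta_h\lambda)\,u-\eta_h\frac{g\,v(j)}{\tilde q^r(i)}\,e_i,\qquad v\leftarrow(1-\eta_h\lambda)\,v-\eta_h\frac{g\,u(i)}{\tilde q^c(j)}\,e_j .$$

This is SGD on $L_q(UV^T)+\lambda\Omega_q(U,V)$, with a fixed positive step size for each parameter.

### 3.2 Convergence guarantee for arbitrary distributions

**Theorem 2.** *Let $\ell(\cdot,y)$ be $1$-Lipschitz on $\mathbb R$. Fix any matrix $Y$, any distribution $q$, and any initialization as above. Let $\delta=C\sqrt{\log(n\tau)/\tau}$, for an absolute constant $C$. Then the following hold for every matrix $X^*$.*

*(a) If $\lambda\ge5n\eta$, and $\hat X=X_t$ for a uniformly random $t\in[T]$, then*
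$$\mathbf E\big[L_q(\hat X)+(\lambda-5n\eta)\|\hat X\|_q\big]\le L_q(X^*)+(\lambda+5n\eta+\delta)\|X^*\|_q+\frac1\tau .$$

*(b) If $\lambda=0$ and $20n\eta^2T\le1$, then*
$$\min_{t\le T}\ \mathbf E\,L_q(X_t)\le L_q(X^*)+\delta\|X^*\|_q+\frac1\tau .$$

By convexity, (a) also holds for the average of the iterates. It says that SGD approaches the global minimum of the weighted trace-norm objective. No condition number or spectral gap appears in the rate.

The proof is given in Appendix A.2. For a fixed unit vector $z$, it studies the polynomial
$$\psi(\zeta)=\mathbf E\ z^T(I-\zeta\eta M_T)\cdots(I-\zeta\eta M_1)\,z ,$$
whose derivative at zero is the quantity $-\eta\sum_t\mathbf E\,z^TM_tz$ that we need to bound. The polynomial is small at each $c_h$, because the features of group $h$ stay bounded. It is small on the imaginary axis, because there each step is nearly unitary. It has limited growth elsewhere, because the weights are smoothed marginals. The maximum principle turns these three facts into a bound on $\psi'(0)$.

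## 4 Learning guarantees for SGD

### 4.1 Several passes with empirical weights

We first run SGD on the training sample, that is, with $q=\hat p$. This requires no knowledge of $p$ or $r$.

**Theorem 3.** *Let $\ell(\cdot,y)$ be $1$-Lipschitz on $\mathbb R$. Fix any matrix $Y$ and any distribution $p$. Run the algorithm with $q=\hat p$, $\lambda=2\varepsilon$, $\eta=\varepsilon/(5n)$ and $T=\lceil s/\varepsilon\rceil$, and let $\hat X$ be a uniformly random iterate. Then for every $r\ge1$,*
$$\mathbf E\,L_p([\hat X])\le\inf_{X\in\mathcal W_r}L_p(X)+O\left(\sqrt{\frac{rn\log s}{s}}\right).$$

*Proof.* Here $\tau=\Theta(s/n)$, so $\delta$ and $1/\tau$ are $O(\varepsilon)$. Also $\lambda-5n\eta=\varepsilon$. Conditionally on $S$, Theorem 2(a) gives
$$\mathbf E\big[L_{\hat p}(\hat X)+\varepsilon\|\hat X\|_{\hat p}\ \big|\ S\big]\le L_{\hat p}(X^*)+O(\varepsilon)\big(\|X^*\|_{\hat p}+1\big).$$
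For a fixed $X^*\in\mathcal W_r$, the right side has expectation at most $L_p(X^*)+O(\varepsilon\sqrt r)$. Lemma 1 completes the proof. ∎

The number of steps amounts to $O(1/\varepsilon)\le O(\sqrt{s/n})$ passes over the sample, and width $O(s)$ suffices. For fixed $r$ and fixed accuracy, this means $O(n\log n)$ entries and a constant number of passes. The width is then $O(n\log n)$, within a logarithmic factor of the range in which Example 3 gives bad local minima.

### 4.2 One pass, with and without regularization

If the marginals of $p$ are available, we can instead take $q=p$ and use each observation once.

**Theorem 4.** *Let $\ell(\cdot,y)$ be $1$-Lipschitz on $\mathbb R$. Fix any matrix $Y$ and any distribution $p$, and run the algorithm with $q=p$ and $T=s$.*

*(a) With $\lambda=(n\log(s)/s)^{1/3}$ and $\eta=\lambda/(5n)$, a uniformly random iterate $\hat X$ satisfies*
$$\mathbf E\,L_p(\hat X)\le\inf_{X\in\mathcal W_r}L_p(X)+O\left(\sqrt r\,\sqrt[3]{\frac{n\log s}{s}}\right).$$

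*(b) With $\lambda=0$ and $\eta=(20ns)^{-1/2}$,*
$$\min_{t\le s}\mathbf E\,L_p(X_t)\le\inf_{X\in\mathcal W_r}L_p(X)+O\left(\sqrt r\,\sqrt[4]{\frac{n\log^2 s}{s}}\right).$$

*Proof.* In (a) we have $\tau=\log(s)/(5\lambda^2)$, so $\delta$ and $1/\tau$ are $O(\lambda)$. In (b) we have $\tau=\sqrt{s/(20n)}$. In both cases $\varepsilon\le\frac12$ ensures $\tau\ge1$ and $10n\eta\le1$, so Theorem 2 applies. ∎

In (b) the model can represent every $n\times m$ matrix, and nothing is penalized. Still, suitably stopped, SGD competes with $\mathcal W_r$ after $\tilde O(n)$ observations. This is a statistical form of the implicit trace-norm regularization conjectured in [11], and it holds for every sampling distribution.

## 5 Discussion

We have shown that the distribution-free guarantee of the smoothed weighted trace-norm carries over to the factorized objective. The weights play two further roles there. They bound every row of the factors at a stationary point, which gives a dimension-free width. They also bound the mean and variance of the stochastic gradient in spectral norm, which gives global convergence of SGD. The proof of Theorem 2 uses little beyond these two bounds, convexity and (1), so it is not specific to matrix completion.

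Our results have limits. Unlike [1], we need a convex loss. Theorem 2 needs a wide factorization and several step sizes, and we do not know whether a single step size suffices under arbitrary sampling. We also do not know whether SGD converges quickly at the widths of Theorem 1, or whether the exponents in Theorem 4 can be improved.

## A Proofs

We will use the following consequence of smoothing, observed in [1]. Since $q^r\le2\tilde q^r$, $q^c\le2\tilde q^c$, and all smoothed marginals are at least $\frac1{2n}$,
$$\max_i\sum_j\frac{q(i,j)}{\tilde q^r(i)\tilde q^c(j)}\le4n,\qquad\max_j\sum_i\frac{q(i,j)}{\tilde q^r(i)\tilde q^c(j)}\le4n. \tag{5}$$

### A.1 Proof of Lemma 1

Let $f_X(i,j)=\ell([X]_{ij},Y_{ij})-\ell(0,Y_{ij})\in[-1,1]$, and let $\Delta(X)=\mathbf E_pf_X-\mathbf E_{\hat p}f_X\le2$. Clipping does not increase the training loss, and $L_p(0)-L_{\hat p}(0)$ has mean zero. It therefore suffices to show
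$$\mathbf E\sup_X\big(\Delta(X)-\varepsilon\|X\|_{\hat p}\big)\le\varepsilon .$$

As in [1], we first compare the two weightings. If $p^r(i)\le1/n$, the smoothed empirical marginal of row $i$ is always at least $\frac12\tilde p^r(i)$. Otherwise, by Chernoff's inequality, this fails with probability at most $e^{-s/(8n)}$. The same holds for the columns. Hence, except with probability $2ne^{-s/(8n)}$, we have $\|X\|_{\hat p}\ge\frac12\|X\|_p$ for all $X$. The exceptional event contributes at most $4ne^{-s/(8n)}\le\varepsilon/2$.

It remains to bound $\mathbf E\sup_X(\Delta(X)-\frac\varepsilon2\|X\|_p)$. This supremum is nonnegative, and it may be restricted to $\|X\|_p\le4/\varepsilon$. We symmetrize with random signs $\sigma_t$ and apply the contraction inequality, which remains valid when a function of $X$ alone is added inside the supremum [22]. This gives the upper bound
$$2\,\mathbf E\sup_{\|X\|_p\le4/\varepsilon}\Big(\frac1s\sum_{t=1}^s\sigma_tX_{i_tj_t}-\frac\varepsilon4\|X\|_p\Big)=\frac8\varepsilon\,\mathbf E\Big(\|Q\|_{\mathrm{sp}}-\frac\varepsilon4\Big)_+,$$
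where
$$Q=\frac1s\sum_{t=1}^s\frac{\sigma_t\,e_{i_t}e_{j_t}^T}{\sqrt{\tilde p^r(i_t)\tilde p^c(j_t)}} .$$
The summands of $sQ$ have norm at most $2n$, and by (5) their total matrix variance is at most $4ns$. The matrix Bernstein inequality [23] gives
$$\mathbf P\big(\|Q\|_{\mathrm{sp}}\ge\varepsilon/4\big)\le2n\exp\Big(-\frac{s^2\varepsilon^2/32}{4ns+ns\varepsilon/6}\Big)\le2n\,s^{-4}.$$
Since $\|Q\|_{\mathrm{sp}}\le2n$ always, the upper bound is at most $32n^2/(\varepsilon s^4)\le\varepsilon/2$. ∎

### A.2 Proof of Theorem 2

The proof relies on Lemma 2, which is stated and proved in Section A.2.1.

**Weighted coordinates.** Let $W=\mathrm{diag}(\tilde q^r,\tilde q^c)^{1/2}\binom UV$, so that $\|W\|_F^2=2\Omega_q(U,V)$. Let $W_h^{(t)}$ be the columns of $W$ in group $h$ after $t$ steps. The update reads
$$W_h^{(t)}=(I-c_h\eta M_t)\,W_h^{(t-1)},\qquad M_t=g\,\frac{e_ie_{n+j}^T+e_{n+j}e_i^T}{\sqrt{\tilde q^r(i)\tilde q^c(j)}}+\lambda I .$$
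The symmetric matrix $M_t$ is the same for all groups.

Write $\mathbf E_t$ for expectation given the first $t-1$ steps. Then $G_t=\mathbf E_t[g\,e_ie_j^T]$ is a subgradient of $L_q$ at $X_t$, and $\langle G_t,X_t\rangle\ge-1$ by (1). For unit vectors $x,y$, Cauchy–Schwarz gives
$$\sum_{ij}\frac{q(i,j)|x_i||y_j|}{\sqrt{\tilde q^r(i)\tilde q^c(j)}}\le\Big(\sum_i\frac{q^r(i)x_i^2}{\tilde q^r(i)}\Big)^{1/2}\Big(\sum_j\frac{q^c(j)y_j^2}{\tilde q^c(j)}\Big)^{1/2}\le2 .$$
Also $(M_t-\lambda I)^2$ is diagonal, and by (5) its conditional mean is at most $4nI$. Since $|g|\le1$ and $\lambda\le1$, we obtain
$$\|\mathbf E_tM_t\|_{\mathrm{sp}}\le3,\qquad \mathbf E_tM_t^2\preceq(8n+2)I\preceq10nI. \tag{6}$$
Finally, for any factors $(A,B)$ with weighted form $W'$,
$$\langle\mathbf E_tM_t,\,W'W'^T\rangle=2\langle G_t,AB^T\rangle+2\lambda\Omega_q(A,B). \tag{7}$$

**A potential function.** Let $\Phi_t=\sum_h\|W_h^{(t)}\|_F^2/c_h$. We have $c_h\ge1/(4J^2)$ and $\|W_h^{(0)}\|_F^2\le2\alpha^2$, so $\Phi_0\le8J^3\alpha^2\le1$.

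Let $\Omega_t$ be the value of $\Omega_q$ at the factors of $X_t$. Then $\|X_t\|_q\le\Omega_t\le\Phi_{t-1}/2$. Expanding the square and using (6), (7) and $c_h\le1$,
$$\mathbf E_t\Phi_t\le\Phi_{t-1}-4\eta\big(\langle G_t,X_t\rangle+\lambda\Omega_t\big)+20n\eta^2\Omega_t .$$
Summing, we get for every $t\le T$
$$\mathbf E\,\Phi_t+4\eta\sum_{l\le t}\mathbf E\big[\langle G_l,X_l\rangle+(\lambda-5n\eta)\Omega_l\big]\le1. \tag{8}$$

Let $\Phi^*=\max_{0\le t\le T}\mathbf E\,\Phi_t$. In case (a), (8) gives $\Phi^*\le1+4\tau$. In case (b), it gives
$$\mathbf E\,\Phi_t+4\eta\sum_{l\le t}\mathbf E\langle G_l,X_l\rangle\le1+10n\eta^2T\,\Phi^*\le1+\Phi^*/2. \tag{9}$$
In both cases, therefore, $\Phi^*\le2+8\tau$.

**From products to sums.** Fix $t\le T$ and a unit vector $z\in\mathbb R^N$. For $\zeta\in\mathbb C$, define
$$P(\zeta)=(I-\zeta\eta M_t)\cdots(I-\zeta\eta M_1),\qquad\psi(\zeta)=\mathbf E\,z^TP(\zeta)z .$$
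The $M_l$ are the matrices produced by the actual run of the algorithm, and they do not vary with $\zeta$. So $\psi$ is a real polynomial, with $\psi(0)=1$ and $\psi'(0)=-\eta\sum_{l\le t}\mathbf E\,z^TM_lz$.

We have $W_h^{(t)}=P(c_h)W_h^{(0)}$, and all $N$ singular values of $W_h^{(0)}$ are at least $\alpha/(3\sqrt{2n})$. Hence, on every run, $\|P(c_h)\|_{\mathrm{sp}}^2\le18nJ^4\Phi_t$. This is where we use the width: the bound holds however the gradients depend on the iterates. It follows that
$$|\psi(c_h)|\le K:=\sqrt{18nJ^4(2+8\tau)}\qquad\text{for all }h.$$

Next, let $w\in\mathbb C^N$ be determined by the first $l-1$ steps. Since $M_l$ is real and symmetric,
$$\|(I-\zeta\eta M_l)w\|^2=\|w\|^2-2\eta\,(\mathrm{Re}\,\zeta)\,w^*M_lw+\eta^2|\zeta|^2\,w^*M_l^2w .$$
By (6), the conditional mean of this quantity is at most $(1+6\eta|\mathrm{Re}\,\zeta|+10n\eta^2|\zeta|^2)\|w\|^2$. Setting $\nu=5n\eta\tau\le\tau/2$ and iterating,
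$$|\psi(\zeta)|\le\big(\mathbf E\|P(\zeta)z\|^2\big)^{1/2}\le\exp\big(3\tau|\mathrm{Re}\,\zeta|+\nu|\zeta|^2\big).$$
Lemma 2 now applies. With $\Lambda=\log(3JK)=O(\log(n\tau))$, it gives
$$-\eta\sum_{l\le t}\mathbf E\,z^TM_lz\le\nu+12\sqrt{\tau\Lambda}.$$

Write $X^*=AB^T$ with $\Omega_q(A,B)=\|X^*\|_q$. Apply the last inequality to each nonzero column of the weighted form of $(A,B)$, after normalizing it. The squared norms of these columns sum to $2\|X^*\|_q$. Using (7), we obtain for every $t\le T$
$$-\eta\sum_{l\le t}\mathbf E\langle G_l,X^*\rangle\le\big(\lambda\tau+\nu+12\sqrt{\tau\Lambda}\big)\|X^*\|_q=:D. \tag{10}$$

**Conclusion in case (a).** Take $t=T$, and add one quarter of (8) to (10). By convexity, $\langle G_l,X_l-X^*\rangle\ge L_q(X_l)-L_q(X^*)$. Dropping $\mathbf E\,\Phi_T\ge0$, we get
$$\eta\sum_{l\le T}\mathbf E\big[L_q(X_l)-L_q(X^*)+(\lambda-5n\eta)\|X_l\|_q\big]\le D+\tfrac14 .$$
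Dividing by $\tau=\eta T$ proves (a).

**Conclusion in case (b).** Let $\xi_l=\mathbf E\,L_q(X_l)-L_q(X^*)$. If some $\xi_l$ is negative, there is nothing to prove, so assume all are nonnegative. Adding four times (10) to (9) gives
$$\mathbf E\,\Phi_t+4\eta\sum_{l\le t}\xi_l\le1+\Phi^*/2+4D\qquad\text{for all }t\le T.$$
Maximizing over $t$ shows that $\Phi^*\le2+8D$. Taking $t=T$ then gives $4\tau\min_l\xi_l\le2+8D$. Since $\lambda=0$ and $\nu\le\frac14$, this proves (b). ∎

#### A.2.1 Lemmas for Theorem 2

**Lemma 2.** *Let $\tau\ge1$, $0\le\nu\le\tau/2$, $K\ge1$ and $J\ge20\tau$. Let $\psi$ be a real polynomial with $\psi(0)=1$ such that*
$$|\psi(\zeta)|\le\exp\big(3\tau|\mathrm{Re}\,\zeta|+\nu|\zeta|^2\big)\qquad\text{for all }\zeta\in\mathbb C,$$
*and $|\psi(c_h)|\le K$ at the $J$ Chebyshev nodes of $[0,1]$. Then, with $\Lambda=\log(3JK)$,*
$$\psi'(0)\le\nu+12\sqrt{\tau\Lambda}.$$

*Proof.* The growth bound alone gives $\psi'(0)\le3\tau$, so we may assume $\Lambda\le8\tau$.

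We first pass from the nodes to the interval. Let $\Pi$ be the polynomial of degree less than $J$ that interpolates $\psi$ at the nodes. The Lebesgue constant of these nodes is at most $1+\frac2\pi\log J\le J$ [24], so $|\Pi|\le JK$ on $[0,1]$. Let $\omega(\zeta)=\prod_h(\zeta-c_h)$. For $x\in[0,1]$, Hermite's remainder formula gives
$$|\psi(x)-\Pi(x)|=\left|\frac1{2\pi \mathrm i}\oint_{|\zeta|=4}\frac{\omega(x)\,\psi(\zeta)}{\omega(\zeta)\,(\zeta-x)}\,d\zeta\right|\le\frac43\cdot3^{-J}e^{20\tau}\le\frac43 .$$
Hence $|\psi|\le e^\Lambda$ on $[0,1]$.

Now let $\varphi(\zeta)=\psi(\zeta)\,e^{\nu(\zeta^2-\zeta)}$. Then $\varphi(0)=1$ and $\varphi'(0)=\psi'(0)-\nu$. Moreover:

- $\log|\varphi|\le0$ on the imaginary axis;
- $\log|\varphi|\le\Lambda$ on $[0,1]$;
- $\log|\varphi|\le3\tau+2\nu\le4\tau$ on the right half of the unit disc.

The segment $[0,1]$ cuts this half-disc into two quarter-discs. The map $\zeta\mapsto\zeta^2$ takes each of them conformally onto a half-disc of radius one, and takes its two straight sides onto the diameter. Lemma 3 below therefore gives
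$$\log|\varphi(\zeta)|\le\Lambda+8\tau|\zeta|^2\qquad\text{whenever }|\zeta|\le1,\ \mathrm{Re}\,\zeta\ge0 .$$

Set $\rho=\sqrt{\Lambda/(8\tau)}\le1$. On the right half-disc of radius $\rho$ we then have $\log|\varphi|\le2\Lambda$, and on its diameter $\log|\varphi|\le0$. A second application of Lemma 3 gives $\log|\varphi(x)|\le4\Lambda x/\rho$ for $0<x<\rho$. Letting $x\to0$,
$$\varphi'(0)\le4\Lambda/\rho=4\sqrt{8\tau\Lambda}\le12\sqrt{\tau\Lambda}.\qquad∎$$

The last lemma is the classical two-constants estimate for a half-disc.

**Lemma 3.** *Let $f$ be analytic in an open half-disc of radius $\rho$ centered at the origin, and continuous on its closure. Suppose that $\log|f|\le a$ on the diameter and $\log|f|\le a+b$ on the arc, where $b\ge0$. Then $\log|f(w)|\le a+2b|w|/\rho$ throughout the closed half-disc.*

*Proof.* After rotating and scaling, the domain is $\{|w|<1,\ \mathrm{Re}\,w>0\}$. The function $\chi(w)=\frac4\pi\,\mathrm{Re}\arctan w$ is bounded and harmonic there. Apart from the two corners, its boundary values are $0$ on the diameter and $1$ on the arc. Since $\log|f|$ is subharmonic and bounded above, the maximum principle gives $\log|f|\le a+b\chi$. Finally,
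$$\mathrm{Re}\arctan w=\tfrac12\arctan\frac{2\,\mathrm{Re}\,w}{1-|w|^2}\le\arctan|w|\le|w|,$$
so $\chi(w)\le\frac4\pi|w|\le2|w|$. ∎
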